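# Optimality of base-stock policies in distributionally robust inventory models: a characterization by garbling

Claude

*Autonomous unpublished manuscript*

We characterize the ambiguity sets for which a base-stock policy is optimal in every finite-horizon inventory model with convex costs, where demands and costs may be arbitrary functions of the current data. Consider a weakly closed convex set in which the laws with atomless first marginal are dense. It has this property if and only if it is closed under garbling of the history in the sense of Blackwell. Sufficiency holds for every convex set and requires no nested structure. We also give an exact criterion for finite sample spaces. As a consequence, a set defined by nondegenerate moment equalities has the property if and only if it involves no cross moments between periods. Under the assumptions above, garbling also characterizes optimality of state feedback in strongly convex control problems with affine dynamics of any dimension.

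*Key words:* inventory model, base-stock policy, distributional robustness, rectangularity, Blackwell garbling, moment constraints

---

## 1. Introduction

We study the distributionally robust inventory problem

$$\begin{array}{ll}\min\limits_{x_t\ge y_t} & \sup\limits_{P\in\mathfrak M}\ \mathbb E_P\Big[\sum_{t=1}^T c_t(x_t-y_t)+\psi_t(x_t,\xi_t)\Big]\\ \text{s.t.} & y_{t+1}=x_t-D_t(\xi_t),\quad t=1,\dots,T-1.\end{array}\tag{1}$$

Here $\xi_1,\dots,\xi_T$ is the data process, $\mathfrak M$ is a set of possible joint laws of this process, and $D_t(\xi_t)$ is the demand. The inventory levels before and after ordering are $y_t$ and $x_t$, and $c_t$ is the unit ordering cost. The cost $\psi_t$ is convex in $x_t$. The standard example is $\psi_t=b_t[D_t-x_t]_++h_t[x_t-D_t]_+$. A policy is of *base-stock* form if $x_t=\max\{y_t,S_t\}$ for constants $S_1,\dots,S_T$. When $\mathfrak M$ consists of one product law, such a policy is optimal (e.g., Zipkin 2000). We ask for which sets $\mathfrak M$ this remains true.

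The standard positive results come from dynamic programming. If nature chooses each conditional law from a fixed set, then $\mathfrak M$ is rectangular, the objective is nested, and a base-stock policy is optimal (Iyengar 2005; Ahmed, Çakmak and Shapiro 2007). Shapiro and Xin (2020) examined the link with time consistency in this nested setting. Time consistent policies are of base-stock form, but without strict monotonicity there can be other optimal policies that are neither base-stock nor time consistent. A relative entropy ball can also be handled, since a Lagrange multiplier turns it into an exponential utility, which is nested (Bouakiz and Sobel 1992; Hau, Petrik and Ghavamzadeh 2023).

Beyond such cases the answer was known for particular models. Xin and Goldberg (2013) showed that with independent demands of known means and variances there may be no optimal base-stock policy. With martingale demand, the order-up-to level depends on the last observation (Xin and Goldberg 2022). Shapiro and Xin (2020) trace the first of these failures to the absence of a nested form. This leaves open what exactly an ambiguity set must satisfy for the base-stock structure to survive.

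We show that the relevant condition concerns information. A *garbling* of a law is obtained by passing, for each $t$, the history that predicts $\xi_t$ through a noisy channel. Theorem 1 states that if a convex set $\mathfrak M$ is closed under garbling, then a base-stock policy is optimal for all demand functions and all convex costs. The converse holds if $\mathfrak M$ is weakly closed and its members with atomless first marginal are dense in it. In words, the set may limit *how well* the past predicts the next period, but not *which* histories carry which predictions.

This decides the question for many ambiguity sets. Conditional moments, marginal moments, fixed marginals and convex bounds on predictability preserve the base-stock structure in any combination (Corollary 1). In a nondegenerate moment set, one cross moment destroys it (Corollary 2). A Wasserstein ball preserves it only if the ball places no restriction on dependence (Corollary 3). The structure can hold even when the objective is not an infimum of nested, stagewise independent functionals (Example 1). Finally, under the assumptions of the converse, the scalar model (1) is a complete test for optimality of state feedback in strongly convex control (Theorem 3).

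Earlier converse theorems concern stronger requirements. Dynamic consistency or the validity of Bellman equations forces rectangularity or very special risk measures (Epstein and Schneider 2003; Kupper and Schachermayer 2009; Grand-Clément, Si and Wang 2024; Benyamine et al. 2026). So does the existence of one stationary policy that is optimal from all initial states (arXiv:2612.31397). We require only that an optimal policy from the given initial state has the classical form.

Garbling is due to Blackwell (1953). Our proof also uses the known phenomenon that long products of conditional expectations can move a function almost without loss (Akcoglu and King 1996; Komisarski 2017). We prove the version that we need.

Section 2 sets up the model and defines garbling. Section 3 states the results, and Section 4 concludes. The proofs are in Section 5.

## 2. Distributionally robust inventory model

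Let $T\ge2$, let $\Xi_1,\dots,\Xi_T$ be compact metric spaces, and let $\Xi$ be their product. We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)\in\Xi_{[t]}$ for a *history* of length $t$, and $\xi_{>t}=(\xi_{t+1},\dots,\xi_T)$. For a Borel law $P$ on $\Xi$, the laws of $\xi_t$ and $\xi_{[t]}$ are denoted by $P_t$ and $P_{[t]}$.

An *ambiguity set* is a nonempty convex set $\mathfrak M$ of such laws. The *risk* of a bounded Borel cost $Z$ is
$$\mathcal R(Z):=\sup_{P\in\mathfrak M}\mathbb E_P[Z].$$
Passing to the convex hull does not change $\mathcal R$, so convexity is only a normalization.

An *instance* of Problem (1) consists of $y_1\in\mathbb R$, numbers $c_t\ge0$, bounded Borel functions $D_t:\Xi_t\to\mathbb R_+$, and Borel functions $\psi_t:\mathbb R\times\Xi_t\to\mathbb R$. Each $\psi_t$ is convex in its first argument, is bounded on bounded sets, and satisfies
$$\psi_t(x,\xi_t)\ge\gamma|x|-\Gamma\tag{2}$$
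for some $\gamma,\Gamma>0$. A *policy* is a sequence of bounded Borel functions $x_t(\xi_{[t-1]})$ with $x_t\ge y_t$ for every realization.

**Definition 1.** An ambiguity set has the *base-stock property* if every instance of Problem (1) has an optimal base-stock policy.

The levels $S_t$ may depend on the instance, including $y_1$, but not on the observed history. A set that lacks the property may still admit optimal base-stock policies for a particular demand function or a narrower class of costs.

### 2.1. Garbling and pooling

**Definition 2.** A law $P'$ is a *garbling* of $P$ if $P'_1=P_1$ and, for each $t=2,\dots,T$, there is a Markov kernel $G_t$ from $\Xi_{[t-1]}$ to itself such that
$$P'_{[t]}(B\times C)=\mathbb E_P\big[G_t(B\mid\xi_{[t-1]})\,\mathbf 1\{\xi_t\in C\}\big]$$
for all Borel sets $B\subset\Xi_{[t-1]}$ and $C\subset\Xi_t$. A set is *closed under garbling* if it contains all garblings of its members.

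Different kernels may be used in different periods. Garbling preserves every marginal $P_t$, and $P_1\times\dots\times P_T$ is always a garbling of $P$. A garbling need not lose information, since it may simply assign the same predictions to other histories.

On finite spaces we use a more elementary operation.

**Definition 3.** Let $\Xi$ be finite and let $B$ be a set of histories of a common length $t$, $1\le t<T$. To *pool* $B$ is to replace the conditional law of $\xi_{>t}$ given each history in $B$ by its conditional law given $\{\xi_{[t]}\in B\}$. The law of $\xi_{[t]}$ and the conditional laws outside $B$ are kept. Two histories of the same length are *adjacent* if they differ in exactly one coordinate.

## 3. Characterization of the base-stock property

We call a law $P$ *diffuse* if $P_1$ has no atoms. The following assumption is needed only for necessity.

**Assumption 1.** *The set $\mathfrak M$ is weakly closed, and its diffuse members are weakly dense in it.*

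**THEOREM 1.** *An ambiguity set that is closed under garbling has the base-stock property. Conversely, an ambiguity set that satisfies Assumption 1 and has the base-stock property is closed under garbling.*

The reason for sufficiency is as follows. Suppose that a best response to the worst-case law orders up to some level after one history, and stays below that level after another. Then it exploits a difference between the two predictions, and nature could increase the expected cost by pooling the two histories.

This argument says nothing about histories that the worst-case law ignores. These are the histories on which the time inconsistent policies of Shapiro and Xin (2020) deviate from base-stock form. We deal with them by an entropic perturbation.

For necessity, we first turn any pooling of adjacent histories that leads out of a finite projection of $\mathfrak M$ into an instance with no optimal base-stock policy. We then show that, for diffuse laws, such poolings together with mixtures and limits generate all garblings. On finite spaces the first step alone gives the answer.

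**THEOREM 2.** *Let $\Xi$ be finite. A closed ambiguity set has the base-stock property if and only if it is closed under pooling of pairs of adjacent histories.*

For example, let $\mathfrak M$ consist of the laws on $\{0,1\}^2$ with uniform marginals and $P(\xi_1=\xi_2)\ge1/2$. This set is closed under pooling, but not under the garbling that flips $\xi_1$. So the condition on atoms in Theorem 1 cannot be dropped.

### 3.1. Bounds on predictability

Let $\kappa_t^P$ be the conditional law of $\xi_t$ given $\xi_{[t-1]}$ under $P$, with $\kappa_1^P=P_1$.

**Corollary 1.** *Let $\mathfrak M\neq\emptyset$ be defined by any family of constraints of the form*
$$\sum_{t=1}^T\mathbb E_P\big[\alpha_t(\kappa^P_t)\big]\le\eta,\tag{3}$$
*where each $\alpha_t$ is a convex, weakly lower semicontinuous function with values in $\mathbb R\cup\{+\infty\}$. Then $\mathfrak M$ is convex, is closed under garbling, and has the base-stock property.*

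Indicator functions of closed convex sets give the rectangular sets of the nested model. Linear functions give marginal moments and prescribed marginals. Relative entropies give, by the chain rule, the entropy balls around a product law. For real $\xi_t$, the choice $\alpha_t(q)=(\int\xi_t\,dq-\mu_t)^2$ bounds the mean square of the forecastable deviation from $\mu_t$.

One might guess that the base-stock property always comes from a nested problem after dualizing constraints such as (3). This is not so.

**Example 1.** Let $\Xi=[0,1]\times\{0,1\}$, and let $\mathfrak M$ consist of the product laws with uniform first marginal. It is convex, satisfies Assumption 1, and is closed under garbling.

Let $\rho(Z)=\rho_1\big(\xi_1\mapsto\rho_2(Z(\xi_1,\cdot))\big)$ with $\rho_1$ monotone, and suppose that $\rho\ge\mathcal R$. Put $Z_k=\mathbf 1\{\xi_2=k\}$, and let $Z$ equal $Z_0$ for $\xi_1\le1/2$ and $Z_1$ otherwise. Then $\rho(Z)\ge\min_k\rho(Z_k)\ge1$, while $\mathcal R(Z)=1/2$. Hence $\mathcal R$ is not an infimum of such nested functionals.

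Convexity of the costs matters here. Take $y_1=D_1=0$, $\psi_1=|x_1|$ and $\psi_2=|x_2-\xi_2|$, and add a fixed cost $1/2$ per order. Every policy that depends only on the inventory level has risk at least $1$. Ordering one unit in period 2 exactly when $\xi_1>1/2$ has risk $3/4$. This is the benefit of randomization studied by Delage, Kuhn and Wiesemann (2019).

### 3.2. Moment constraints and Wasserstein balls

In this subsection each $\Xi_t$ is a nondegenerate compact interval.

**Corollary 2.** *Let $g:\Xi\to\mathbb R^n$ be continuous, and let $\mu$ be an interior point of the convex hull of $g(\Xi)$. The set $\{P:\mathbb E_P[g]=\mu\}$ has the base-stock property if and only if $g(\xi)=\sum_tg_t(\xi_t)$ for some functions $g_t$.*

Suppose, for example, that the means $\mu_t$ and the variances are given. Adding the requirement $\mathbb E_P[\xi_t\mid\xi_{[t-1]}]=\mu_t$ preserves the base-stock property, by Corollary 1. In the interior case, adding instead the weaker requirement that the $\xi_t$ be uncorrelated destroys it.

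**Corollary 3.** *Suppose that an ambiguity set is the closure of its interior in the weak topology on the laws on $\Xi$. It has the base-stock property if and only if membership in it depends only on the marginals $P_1,\dots,P_T$.*

The hypothesis holds for every set $\{P:f(P)\le0\}$ with $f$ convex, weakly continuous and somewhere negative. This includes Wasserstein balls of positive radius (e.g., Esfahani and Kuhn 2018). Such a ball lacks the base-stock property as soon as it omits one law with the same marginals as its center.

### 3.3. Convex control problems

A *control instance* has states $s_t\in\mathbb R^n$ with $s_1$ given, and controls $u_t(\xi_{[t-1]})$ in nonempty compact convex sets $U_t\subset\mathbb R^m$. The dynamics and the total cost are
$$s_{t+1}=\Phi_t(s_t,u_t,\xi_t),\qquad \sum_{t=1}^T\big(\psi_t(s_t,u_t,\xi_t)+\theta\|u_t\|^2\big),\quad\theta>0.$$
Here $\Phi_t$ is affine in $(s_t,u_t)$ with bounded Borel coefficients. The function $\psi_t$ is Borel, convex in $(s_t,u_t)$, and bounded on bounded sets.

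We say that $\mathfrak M$ has the *feedback property* if, in every control instance of every dimension, some Borel feedback $u_t=\pi_t(s_t)$ minimizes the risk among all Borel policies.

**THEOREM 3.** *An ambiguity set that is closed under garbling has the feedback property, and the optimal feedback can be chosen Hölder continuous with exponent $1/2$. Under Assumption 1, the base-stock property, the feedback property and closure under garbling are equivalent. If $\Xi$ is finite, a closed ambiguity set has the feedback property if and only if it is closed under pooling of all pairs of histories.*

## 4. Conclusion

Under Assumption 1, the base-stock structure survives ambiguity for all demand functions and convex costs exactly when the ambiguity set is closed under garbling. The nested model is one case among many. The same condition governs state feedback in strongly convex control, and pooling takes its place on finite spaces.

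We have not characterized the property on infinite spaces when Assumption 1 fails. Nor have we characterized the sets that work for one fixed demand function with linear holding and backorder costs. In both cases closure under garbling remains sufficient.

## 5. Appendix

The classical results (F1)–(F3) used below are stated in Section 5.5. We begin with two remarks on attainment.

In an inventory instance the inventory never falls below $y_{\min}:=y_1-\sum_t\sup D_t$. So we may take $S_t\ge y_{\min}$. The risk of a base-stock policy is continuous in the levels, and by (2) it is at least $\gamma\max_tS_t-T\Gamma$. Hence a best base-stock policy exists.

In a control instance the reachable states are bounded. The functions $\psi_t(\cdot,\cdot,\xi_t)$ are Lipschitz on bounded sets, uniformly in $\xi_t$. So there is $\ell$ with the following property: from states $s,s'$ reachable in the same period, the same subsequent controls and data give remaining costs that differ by at most $\ell\|s-s'\|$. Let $\Pi$ be the class of feedbacks $\pi_t:\mathbb R^n\to U_t$ with
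$$\|\pi_t(s)-\pi_t(s')\|^2\le (m\ell/\theta)\|s-s'\|.$$
This class is compact for locally uniform convergence, and the risk is continuous on it. Hence a best member of $\Pi$ exists.

For sufficiency it is therefore enough to match the risk of any given policy up to an arbitrarily small error.

### 5.1. Finite sample spaces

In this subsection the data are letters $a=(a_1,\dots,a_T)$ from finite alphabets $A_t$, and $K$ is a compact convex set of laws of $a$. For a law $p$ and a history $h$ of length $t$, let $\kappa_h$ be the conditional law of $z=a_{>t}$. We write $\kappa\cdot Y$ for the expectation of $Y(z)$ under $\kappa$.

Pooling is continuous in $p$, with the convention that pooling a null set changes nothing. It preserves the laws of $a_{[t]}$ and of $z$. By concavity, it does not decrease the Shannon entropy $H(p)$. If $p'$ results from pooling histories $i,j$ of positive probability, then
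$$\mathbb E_{p'}Z-\mathbb E_pZ=-\frac{p(i)p(j)}{p(i)+p(j)}\,(\kappa_i-\kappa_j)\cdot\big(Z(i,\cdot)-Z(j,\cdot)\big).\tag{4}$$

**Lemma 1.** *Let $K$ be closed under pooling of adjacent pairs, and let $p\in K$. Let $B$ be a set of histories of positive probability that is connected under adjacency. Then pooling $B$ gives a member of $K$. The product of the marginals of $p$ also belongs to $K$.*

*Proof.* Consider the laws in $K$ that agree with $p$ on paths not starting in $B$, give each $h\in B$ probability $p(h)$, and have the same law of $z$ given $B$. They form a nonempty compact set that is invariant under pooling adjacent pairs in $B$. Minimize $\sum_{h\in B}p(h)\|\kappa_h\|_2^2$ over this set. Pooling a pair with $\kappa_i\ne\kappa_j$ strictly decreases the sum. So at a minimizer $\kappa_h$ is constant on $B$, which proves the first claim.

For the second claim, pool all histories of positive probability for $t=1,\dots,T-1$ in turn. At each step the first $t$ letters are already independent. These histories therefore form a product set, which is connected. □

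**Lemma 2.** (a) *If $K$ is closed under pooling of adjacent pairs, it has the base-stock property.* (b) *If $K$ is closed under pooling of all pairs, every control instance has an optimal feedback in $\Pi$.*

*Proof.* Delete the letters that have probability zero under every member of $K$. By convexity and Lemma 1, $K$ then contains a law of full support.

(a) Fix $\varepsilon>0$. Let $Z^x$ be the cost of policy $x$ plus $\varepsilon\sum_tx_t^2$, and put
$$F(x,p)=\mathbb E_pZ^x+\varepsilon H(p).$$
This function is convex in $x$ and concave in $p$. Moreover, $\max_{p\in K}F(\cdot,p)$ is coercive, because $K$ contains a law of full support. By (F1) there is a saddle point $(x,p)$.

The law $p$ has full support. Otherwise, moving it toward a law of full support would increase $H$ at an infinite rate. Since pooling does not decrease $H$, identity (4) gives
$$(\kappa_i-\kappa_j)\cdot\big(Z^x(i,\cdot)-Z^x(j,\cdot)\big)\ge0\tag{5}$$
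for all adjacent $i,j$.

We claim that no adjacent histories $i,j$ of length $t-1$ satisfy
$$x_t(j)>y_t(j)\quad\text{and}\quad x_t(i)<x_t(j).\tag{6}$$
Let $v^h$ be the continuation of $x$ after history $h$, viewed as a function of the later letters. We have $Z^x(h,\cdot)=\text{const}(h)+J(v^h)$, where $J$ is the perturbed cost from period $t$ on without the term $-c_ty_t$. Neither $J$ nor the constraints of periods after $t$ depend on $h$. As $p$ has full support, $v^h$ minimizes the strictly convex function $\kappa_h\cdot J$ subject to those constraints and $x_t\ge y_t(h)$.

Suppose that (6) holds. Then $v^j$ is feasible at $i$ and differs from $v^i$, so $\kappa_i\cdot(J(v^i)-J(v^j))<0$. At $j$ the constraint $x_t\ge y_t(j)$ is inactive, so by convexity $v^j$ remains the unique minimizer without it. Thus $\kappa_j\cdot(J(v^i)-J(v^j))>0$. These two inequalities contradict (5), and the claim follows.

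We now show by induction on $t$ that $x$ is a base-stock policy. For $t=1$ take $S_1=x_1$. If no history orders in period $t$, take $S_t=y_{\min}$. Otherwise let $S_t$ be the largest value of $x_t$ among the histories that order, and put $B=\{h:y_t(h)<S_t\}$. There is no order outside $B$. On $B$ we have $x_t\le S_t$, with equality somewhere.

By the induction hypothesis, $y_t$ is nonincreasing in each earlier demand. So replacing a letter by one of largest demand does not lead out of $B$, and $B$ is connected. If $x_t<S_t$ somewhere on $B$, an adjacent pair would satisfy (6). Hence $x_t=\max\{y_t,S_t\}$.

The perturbations are nonnegative. So for any fixed policy $\tilde x$, the risk of $x$ is at most $\max_pF(\tilde x,p)$. This tends to the risk of $\tilde x$ as $\varepsilon\to0$.

(b) Perturb only by $\varepsilon H(p)$ and take a saddle point. Again $p$ has full support, and (5) now holds for all pairs. Let $i,j$ be histories of length $t-1$, with states $s,s'$ and continuations $v,v'$. Let $J(s,v)$ denote the remaining cost, and put $d=\|u_t(i)-u_t(j)\|$. Optimality and strong convexity in $u_t$ give
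$$\kappa_i\cdot\big(J(s,v')-J(s,v)\big)\ge\theta d^2,\qquad \kappa_j\cdot\big(J(s',v)-J(s',v')\big)\ge\theta d^2.$$
With $Y=J(s,v)-J(s',v')$, these inequalities and (5) yield
$$\theta d^2-\ell\|s-s'\|\le\kappa_j\cdot Y\le\kappa_i\cdot Y\le-\theta d^2+\ell\|s-s'\|.$$
So $d^2\le(\ell/\theta)\|s-s'\|$, and $u_t$ is a Hölder function of $s_t$ on the states that occur. Extend each coordinate by (F3) for the metric $\|s-s'\|^{1/2}$, and project onto $U_t$. This gives a member of $\Pi$. Let $\varepsilon\to0$ as in (a). □

**Lemma 3.** *Let $p\in K$, and suppose that pooling two histories $i,j$ of length $t$ gives $p'\notin K$. Then in some control instance a policy has strictly smaller risk than every feedback. If $i,j$ are adjacent, then in some inventory instance a policy has strictly smaller risk than every base-stock policy.*

*Proof.* By separation there is a function $Z(a)$ with $\max_{q\in K}\mathbb E_qZ<\mathbb E_{p'}Z$. Let $\kappa$ be the law of $z$ given $\{i,j\}$ under $p$. Put
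$$\beta=\kappa\cdot\big(Z(j,\cdot)-Z(i,\cdot)\big),\qquad\Delta(z)=Z(j,z)-Z(i,z)-\beta,$$
so that $\kappa\cdot\Delta=0$. For real $u,u'$ define
$$Z_{u,u'}(i,z)=Z(i,z)+u\Delta(z),\qquad Z_{u,u'}(j,z)=Z(i,z)+u'\Delta(z)+\beta,$$
and let $Z_{u,u'}=Z$ on all other paths. Then
$$Z_{0,1}=Z,\qquad \mathbb E_pZ_{u,u}=\mathbb E_{p'}Z\quad\text{for every }u.\tag{7}$$
By (7), it suffices to construct, for arbitrarily small $\varepsilon>0$, an instance with two properties. Some policy costs at most $Z+\varepsilon$ on every path. Every feedback (respectively, base-stock) policy costs at least $Z_{u,u}$ on every path, for some number $u$.

*The control instance.* Let $U_{t+1}=[0,1]$, let all other $U_r$ equal $\{0\}$, and take $\theta=\varepsilon$. Write $u=u_{t+1}$.

The state has two blocks. The first block $e$ is the indicator vector of the current history, with the prefix $j$ renamed $i$ from period $t+1$ on. The second block is zero through period $t+1$. Afterwards it is $u$ times the indicator vector of the letters observed from $a_{t+1}$ on. Both blocks evolve linearly, with coefficients depending on the current letter.

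Charge $\beta\mathbf 1\{a_{[t]}=j\}$ in period $t$ and $\|\Delta\|_\infty[u-e_i]_+$ in period $t+1$. In period $T$ charge $Z$ at the renamed path, plus $u\Delta(z)$. Given the current letter, each charge is convex in the state and the control.

Taking $u=1$ after $j$ and $u=0$ otherwise costs at most $Z+\varepsilon$. A feedback uses the same $u$ after $i$ and $j$. After any other history $e_i=0$, so the cost there is at least $Z$. Both properties hold.

*The inventory instance.* We first allow negative demands and ignore (2).

Choose integers $n_r(a_r)\ge0$ for $r<T$ such that $\sum_{r<T}n_r(a_r)$ determines $a_{[T-1]}$. We require $n_r(j_r)=0$ for $r\le t$, and $n_r(i_r)=1$ in the coordinate where $i$ and $j$ differ. A mixed radix expansion with that coordinate as the lowest digit does this.

For $N\ge4$ set $y_1=-N$, $D_r=-Nn_r$ for $r<T$, and $D_T=0$. If nothing is ordered, then:

- $y_t=-N$ after $j_{[t-1]}$, and $y_t\ge0$ otherwise;
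- $y_{t+1}=-N$ after $j$, $y_{t+1}=0$ after $i$, and $y_{t+1}\ge N$ otherwise;
- the final levels $y_T=y^\circ(a_{[T-1]})$ are distinct multiples of $N$.

Let $\chi$ be smooth, equal to $1$ on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. Define
$$G(x,a_T)=\sum_{a_{[T-1]}:\ a_{[t]}\ne j}\chi\Big(\frac{x-y^\circ}{N}\Big)\Big[Z(a)+(x-y^\circ)\Delta(z)\mathbf 1\{a_{[t]}=i\}\Big].$$
Its derivatives in $x$ satisfy $|G'|\le C$ and $|G''|\le C/N$, with $C>0$ independent of $N$. Put $\varepsilon=2C/N$ and $\lambda=\varepsilon N^2+\beta$. Take $N$ so large that $\lambda\ge0$. Let each $\psi_r$ be the sum of those of the following terms that belong to period $r$:

- $G(x,a_T)+\varepsilon x^2$ in period $T$;
- $\varepsilon x^2-\varepsilon(x-D_r)^2$ in each period $r<T$;
- the constant $-\varepsilon N^2$ in period 1;
- $(\lambda/N)[-x]_+\mathbf 1\{a_t=j_t\}$ in period $t$;
- $C[-x]_+$ in period $t+1$.

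Each term is convex in $x$, the second being affine. Choose $L\ge0$ such that all $\psi_r$ have slopes at least $-L$ on $[-N,\infty)$. Set $c_{t+1}=0$ and $c_r=TL$ for $r\neq t+1$.

The quadratic terms and the constant add up to $\varepsilon\sum_r(x_r^2-y_r^2)$. Hence a policy that orders only in period $t+1$, from level $y$ to level $x$, has total cost
$$G(y^\circ+x-y,a_T)+\varepsilon(x^2-y^2)+C[-x]_++\lambda\mathbf 1\{a_{[t]}=j\}.\tag{8}$$
This expression is nonincreasing in $x$ for $x\le0$, and nondecreasing for $x\ge N/4$. After histories other than $i,j$, its minimum over $x\ge y$ is thus attained at $x=y$ and equals $Z$. After $i$ or $j$, and for $0\le x\le N/4$, it equals $Z_{x,x}+\varepsilon x^2$. So ordering up to level $1$ after $j$, and never otherwise, costs at most $Z+\varepsilon$.

Now take a base-stock policy. Compare it with the policy that keeps the level $S_{t+1}$ but never orders in other periods. On each path, the inventory levels of the first policy exceed those of the second by at most the total amount ordered outside period $t+1$, and are never lower. By the choice of $c_r$, the second policy costs no more.

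The second policy uses the levels $\max\{S_{t+1},0\}$ after $i$ and $\max\{S_{t+1},-N\}$ after $j$. These have the same projection $u$ onto $[0,N/4]$, and projecting does not increase (8). So its cost is at least $Z_{u,u}$. Both properties hold, and $\varepsilon\to0$ as $N\to\infty$.

Finally, add constants to the demands to make them nonnegative, and shift the arguments of the later $\psi_r$ accordingly. This changes neither costs nor the class of base-stock policies. To obtain (2), add to each $\psi_r$ a large multiple of the distance to a bounded interval containing all levels of the better policy. That policy is unaffected, and other policies can only become more expensive. □

*Proof of Theorem 2.* Combine Lemma 2(a) with Lemma 3. □

### 5.2. Sufficiency of garbling

A *grid* $A$ is a choice of finite Borel partitions $A_t$ of the spaces $\Xi_t$. We regard the cell $a_t$ containing $\xi_t$ as a letter. Let $P^A$ be the law of $a$ under $P$, and let $K_A$ be the closure of $\{P^A:P\in\mathfrak M\}$. For a function $Z$ of $a$ we have $\mathcal R(Z)=\max_{p\in K_A}\mathbb E_pZ$.

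For a real Borel function $\varphi$ on $\Xi_{[t]}$, let $\mathsf F_\varphi P$ be the law that keeps $P_{[t]}$ and draws $\xi_{>t}$ from its conditional law given $\varphi$. This is a garbling of $P$. For periods up to $t$ use the identity kernel. For later periods, redraw $\xi_{[t]}$ from its conditional law given $\varphi$ and keep the remaining coordinates.

Every pooling of $P^A$ is the projection of some $\mathsf F_\varphi P$. By continuity of pooling, if $\mathfrak M$ is closed under garbling, then each $K_A$ is closed under all poolings.

**Lemma 4.** *Let $\mathfrak M$ be closed under garbling, and let $A$ be a grid. Let $J(u,a)$ be convex and continuous in $u\in U_1\times\dots\times U_T$, with each $U_t$ compact and convex. For every Borel policy $u$ there is a policy $\hat u_t(a_{[t-1]})$ with $\mathcal R(J(\hat u,a))\le\mathcal R(J(u,a))$.*

*Proof.* Given $P\in\mathfrak M$, let $\tilde P$ draw each $\xi_t$ from $P(\xi_t\in\cdot\mid a_{[t-1]})$. Then $\tilde P^A=P^A$. The kernels $G_t=\tilde P_{[t-1]}(\cdot\mid a_{[t-1]})$ show that $\tilde P$ is a garbling of $P$, so $\tilde P\in\mathfrak M$.

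Under $\tilde P$, the history $\xi_{[t-1]}$ is independent of $(a_t,\dots,a_T)$ given $a_{[t-1]}$. Hence $\hat u_t=\mathbb E_{\tilde P}[u_t\mid a]$ depends only on $a_{[t-1]}$. By Jensen's inequality,
$$\mathbb E_{P^A}J(\hat u,a)\le\mathbb E_{\tilde P}J(u,a)\le\mathcal R(J(u,a)).$$
By continuity in $p$, we get $\min_{\hat u}\mathbb E_pJ(\hat u,a)\le\mathcal R(J(u,a))$ for all $p\in K_A$. Now apply (F1). □

*Proof of sufficiency in Theorems 1 and 3.* Fix an inventory policy of risk $\vartheta$, and describe it by its order quantities $u_t\in[0,\bar u]$. Let
$$I=\big[y_{\min},\ \max\{y_1+T\bar u,\ (\vartheta+1+T\Gamma)/\gamma\}\big].$$
The functions $\psi_t(\cdot,\xi_t)$ are uniformly bounded and uniformly Lipschitz on $I$. So for $\delta>0$ there is a grid on whose cells $D_t$ and all $\psi_t(x,\cdot)$, $x\in I$, vary by at most $\delta$. Replace the data on each cell by their values at one of its points. This changes the cost of the given orders by $O(\delta)$ on every path. The same holds, uniformly, for base-stock policies with levels in $I$.

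By Lemmas 4 and 2(a), the rounded instance has a base-stock policy of risk at most $\vartheta+O(\delta)$. For small $\delta$, condition (2) allows its levels to be taken in $I$. Its risk in the original instance is therefore at most $\vartheta+O(\delta)$.

For a control instance, round the coefficients of $\Phi_t$ and the costs in the same way, on a compact set containing all reachable states and controls. The constant $\ell$ remains valid. As $\delta\to0$, the change in the cost of a given Borel policy tends to zero uniformly over paths. By equicontinuity, so does the change in the cost of a feedback, uniformly over $\Pi$. Lemmas 4 and 2(b) complete the argument. □

### 5.3. Necessity of garbling

In this subsection $\mathfrak M$ is weakly closed and has either the base-stock property or the feedback property. Apply Lemma 3 to instances that are constant on cells. It shows that **every $K_A$ is closed under pooling of adjacent pairs**.

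We use two further facts. First, by weak closedness and uniform continuity of test functions,
$$P^A\in K_A\text{ for grids of arbitrarily small mesh}\ \Longrightarrow\ P\in\mathfrak M.\tag{9}$$
Second, let $P$ be diffuse and let $V$ be a finite-valued random variable. Then there is a function of $\xi_1$ that is independent of $V$ and has any prescribed law on a finite set. This follows from (F2), applied to the measures $P(\xi_1\in\cdot\,,V=v)$. We call such a function a *label*.

**Lemma 5.** *If $P\in\mathfrak M$ is diffuse and $t<T$, then $\mathsf F_\varphi P\in\mathfrak M$ for every real Borel function $\varphi$ on $\Xi_{[t]}$.*

*Proof.* By Lemma 1 and (9), $Q=P_1\times\dots\times P_T$ belongs to $\mathfrak M$.

Suppose first that $\varphi$ takes values in $\{1,\dots,m\}$ and is constant on the cells of a grid. Let $A$ be any finer grid. For small $\delta>0$, the law $\tilde P=(1-\delta)P+\delta Q\in\mathfrak M$ is diffuse. Its letter histories of positive probability form a product set. Take a label $U\in\{0,\dots,m\}$ that is independent of $a$ under $\tilde P$, with $\tilde P(U=k)=\delta$ for each $k\ge1$. Refine $A_1$ by $U$.

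Put $\varphi'=\varphi$ if $U=0$, and $\varphi'=U$ otherwise. Among the refined histories of positive probability, each set $\{\varphi'=k\}$ is connected. Indeed, it contains the connected set $\{U=k\}$, and each of its other members is adjacent to that set. Lemma 1 on the refined grid gives $(\mathsf F_{\varphi'}\tilde P)^A\in K_A$.

As $\delta\to0$, the law of $(U,a)$ converges to the law with $U=0$ and $a\sim P^A$. By continuity of pooling, $(\mathsf F_\varphi P)^A\in K_A$. Now apply (9).

A finite-valued Borel $\varphi$ can be approximated by grid functions $\varphi_n$ with values in the same set and $P(\varphi_n\neq\varphi)\to0$. Then $\mathsf F_{\varphi_n}P\to\mathsf F_\varphi P$ in total variation.

For general $\varphi$, take finite-valued $\varphi_n$ whose $\sigma$-fields increase to $\sigma(\varphi)$. For continuous $f(\xi_{[t]})$ and $g(\xi_{>t})$, martingale convergence gives
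$$\int fg\,d\mathsf F_{\varphi_n}P=\mathbb E_P\big[f\,\mathbb E_P[g\mid\varphi_n]\big]\longrightarrow\int fg\,d\mathsf F_\varphi P.$$
Such products span a dense subspace of $C(\Xi)$, so the convergence is weak. □

Each operation $\mathsf F_\varphi$ only discards information. The next lemma shows that a long sequence of them can also relocate information, with vanishing loss.

**Lemma 6.** *Let $P\in\mathfrak M$ be diffuse, and let $\varphi,\varphi'$ be finite-valued Borel functions on $\Xi_{[t]}$, $t<T$, with the same law under $P$. Put $\kappa_k=P(\xi_{>t}\in\cdot\mid\varphi=k)$. Then the law that keeps $P_{[t]}$ and draws $\xi_{>t}$ from $\kappa_{\varphi'}$ belongs to $\mathfrak M$.*

*Proof.* The measure $P_{[t]}$ is atomless on each level set of $(\varphi,\varphi')$. So $\Xi_{[t]}$ carries two independent uniform variables that are jointly independent of $(\varphi,\varphi')$. Using the first and the quantile transform, construct standard normal variables $X,X'$ with $\varphi=f(X)$ and $\varphi'=f(X')$ almost surely, for one step function $f$. Using the second, construct a standard normal $Y$ independent of $(X,X')$.

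Put $\omega=\pi/(2n)$, and for $0\le l\le n$ set
$$X_l=X\cos l\omega+Y\sin l\omega,\qquad X_{n+l}=Y\cos l\omega+X'\sin l\omega.$$
Then $X_0=X$ and $X_{2n}=X'$. Consecutive terms are jointly normal, with unit variances and correlation $\cos\omega$.

Apply $\mathsf F_\varphi,\mathsf F_{X_1},\dots,\mathsf F_{X_{2n}}$ in this order. Each step preserves $P_{[t]}$, so by Lemma 5 all the resulting laws lie in $\mathfrak M$.

Let $O_rw(x)=\mathbb E\,w(rx+\sqrt{1-r^2}\,\zeta)$ with $\zeta$ standard normal. These operators satisfy $O_rO_{r'}=O_{rr'}$. If the conditional law of $\xi_{>t}$ given $\xi_{[t]}$ is $\sum_kw_k(X_l)\kappa_k$, then $\mathsf F_{X_{l+1}}$ turns it into $\sum_k(O_{\cos\omega}w_k)(X_{l+1})\kappa_k$. After the last step it is
$$\sum_k\big(O_{r_n}\mathbf 1\{f=k\}\big)(X')\,\kappa_k,\qquad r_n=\cos^{2n}\frac{\pi}{2n}.$$
Since $r_n\to1$, the weights converge to $\mathbf 1\{f(X')=k\}$ unless $X'$ is a jump point of $f$. So the laws converge in total variation to the required one. □

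**Lemma 7.** *If $P$ is a weak limit of diffuse members of $\mathfrak M$, then every garbling $P'$ of $P$ belongs to $\mathfrak M$.*

*Proof.* Fix $\delta>0$ and a grid $A$ whose cells have $P$-null boundaries. Such grids exist with arbitrarily small mesh. Let $p'_t$ be the law of $a_{[t]}$ under $P'$. All distances below are $\ell_1$ distances. By (9), it suffices to find a member of $\mathfrak M$ whose projection is within $2T\delta$ of $p'_T$.

*Step 1: finite signals.* For $t\ge2$, consider the random probability vector $\big(G_t(h\mid\xi_{[t-1]})\big)_h$, indexed by the letter histories $h$ of length $t-1$. Let $V_t(\xi_{[t-1]})$ be its conditional expectation under $P$ given the first $t-1$ letters of a finer grid with $P$-null boundaries. On null cells let $V_t$ be any fixed probability vector. Thus $V_t$ takes finitely many values.

If the second grid is fine enough, martingale convergence shows that the law
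$$(h,c)\mapsto\mathbb E\big[V_t(h)\mathbf 1\{a_t=c\}\big]\tag{10}$$
is at distance less than $\delta$ from $p'_t$, when the expectation is taken under $P$. Cell probabilities converge along sequences tending weakly to $P$. So the same bounds hold under some diffuse $P^\circ\in\mathfrak M$, chosen so that its law $q_1$ of $a_1$ is also within $\delta$ of $p'_1$. Put
$$k_t(c\mid v)=P^\circ(a_t=c\mid V_t=v),\qquad \nu_t(h,v)=P^\circ(V_t=v)\,v(h).$$
Under $P^\circ$, the law (10) equals $\sum_v\nu_t(h,v)k_t(c\mid v)$. In particular, the first marginal of $\nu_t$ is within $\delta$ of $p'_{t-1}$.

*Step 2: a consistent target.* We define laws $q_t$ of $a_{[t]}$ recursively. Couple $q_{t-1}$ maximally with the first marginal of $\nu_t$. This yields a law $\tilde\nu_t(h,v)$ whose marginals are $q_{t-1}$ and the law of $V_t$, with
$$\|\tilde\nu_t-\nu_t\|\le\|q_{t-1}-p'_{t-1}\|+\delta.$$
Set $q_t(h,c)=\sum_v\tilde\nu_t(h,v)k_t(c\mid v)$. Then $\|q_t-p'_t\|\le\|q_{t-1}-p'_{t-1}\|+2\delta$, so $\|q_T-p'_T\|\le2T\delta$. It remains to realize $q_T$ in $\mathfrak M$.

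Take labels $L_t$ and $W_t^h$, for $t\ge2$ and histories $h$ of length $t-1$. Under $P^\circ$ let them be mutually independent and jointly independent of $(V_2,\dots,V_T,a)$. Let $L_t$ have the law of $V_t$. Let $W_t^h$ have law $\tilde\nu_t(\cdot\mid h)$, chosen arbitrarily if $q_{t-1}(h)=0$. The operations below preserve the law of $\xi_1$. So they preserve diffuseness and the joint law of the labels and $a_1$.

*Step 3: storing the predictions in the labels.* Start from $P^\circ$. For $t=T,T-1,\dots,2$, apply Lemma 6 to histories of length $t-1$, with
$$\varphi=(V_t,L_{t+1},\dots,L_T),\qquad\varphi'=(L_t,L_{t+1},\dots,L_T).$$
We claim that after the step with index $t$ two statements hold. The law of $\xi_{[t-1]}$ is $P^\circ_{[t-1]}$. Given $\xi_{[t-1]}$, the letters $a_r$, $r\ge t$, are independent with laws $k_r(\cdot\mid L_r)$.

Indeed, before this step $\xi_{[t]}$ has law $P^\circ_{[t]}$. So $(V_t,a_t)$ is independent of the labels. It follows that $\varphi$ and $\varphi'$ have the same law, and that $a_t$ has conditional law $k_t(\cdot\mid V_t)$ given $\varphi$. By the claim for $t+1$, given $\varphi$ and $a_t$ the later letters are independent with laws $k_r(\cdot\mid L_r)$. Replacing $\varphi$ by $\varphi'$ gives the claim for $t$.

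*Step 4: attaching the predictions to the desired histories.* For $t=2,\dots,T$, apply Lemma 6 to histories of length $t-1$, with
$$\varphi=(L_t,L_{t+1},\dots,L_T),\qquad\varphi'=(W_t^{a_{[t-1]}},L_{t+1},\dots,L_T).$$
We claim that before the step with index $t$ the history $a_{[t-1]}$ has law $q_{t-1}$, and that given $\xi_1$ the letters are drawn successively as follows. The letter $a_r$ has law $k_r(\cdot\mid W_r^{a_{[r-1]}})$ for $2\le r<t$, and law $k_r(\cdot\mid L_r)$ for $r\ge t$.

For $t=2$ this is the outcome of Step 3. If it holds for $t$, then $a_{[t-1]}$ is independent of the labels with index at least $t$. Hence $(a_{[t-1]},W_t^{a_{[t-1]}})$ has law $\tilde\nu_t$ and is independent of $(L_{t+1},\dots,L_T)$. So $\varphi$ and $\varphi'$ have the same law, and Lemma 6 applies. Given $\varphi$, the letters $a_r$, $r\ge t$, are independent with laws $k_r(\cdot\mid L_r)$. The step therefore replaces $L_t$ by $W_t^{a_{[t-1]}}$ in the law of $a_t$, and gives $a_{[t]}$ the law $q_t$. This is the claim for $t+1$.

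After the last step we have a member of $\mathfrak M$ with projection $q_T$. □

*Completion of the proofs of Theorems 1 and 3.* Under Assumption 1, Lemma 7 applies to every $P\in\mathfrak M$. So either property implies closure under garbling. The reverse implications were proved in Section 5.2. The finite case of Theorem 3 follows from Lemmas 2(b) and 3. □

### 5.4. Proofs of the corollaries

*Proof of Corollary 1.* Each $\alpha_t$ is a supremum of countably many continuous affine functions, so the conditional Jensen inequality applies to it.

Let $P'$ be a garbling of $P$. Draw $\xi\sim P$, and then draw $\xi'$ from $G_t(\cdot\mid\xi_{[t-1]})$. We have $\kappa_t^{P'}(\xi')=\mathbb E[\kappa_t^P\mid\xi']$. Hence garbling does not increase the left side of (3).

For a mixture of two laws, $\kappa_t$ is the conditional expectation, given the history, of the kernel of the randomly selected component. Hence the left side of (3) is convex in $P$. Now apply Theorem 1. □

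*Proof of Corollary 2.* If $g$ is additive, the set is closed under garbling, because garbling preserves marginals.

Conversely, suppose that the set has the base-stock property. It is weakly closed, so Lemmas 5–7 apply. The vectors $\mathbb E_Pg$, over laws $P$ with positive densities, form a dense convex subset of the convex hull of $g(\Xi)$. This subset contains the interior point $\mu$. Taking the product of the marginals of a corresponding law, Lemma 7 gives a product law $Q\in\mathfrak M$ with positive density.

Fix $t\ge2$ and a Borel function $w(\xi_t)$ with $|w|\le1$ and $\mathbb E_Qw=0$. Put $\bar g=\mathbb E_Q[gw\mid\xi_{[t-1]}]$. By (F2) there is a function $\sigma(\xi_{[t-1]})\in\{-1,1\}$ with $\mathbb E_Q\sigma=0$ and $\mathbb E_Q[\sigma\bar g]=0$. Thus $(1+\sigma w)Q$ is a diffuse member of $\mathfrak M$.

By Lemma 6, $(1+\sigma'w)Q\in\mathfrak M$ for every function $\sigma'(\xi_{[t-1]})\in\{-1,1\}$ of mean zero. Hence $\mathbb E_Q[\sigma'\bar g]=0$ for all such $\sigma'$. Splitting the space at a median of a component of $\bar g$ shows that this component is constant almost surely.

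Let $g^{(t)}$ be obtained from $g$ by integrating out $\xi_{>t}$ under $Q$. It is continuous. By continuity and full support, $\int g^{(t)}(h,\xi_t)w(\xi_t)\,dQ_t$ is the same for all $h\in\Xi_{[t-1]}$. As $w$ was arbitrary, $g^{(t)}(h,\cdot)-g^{(t)}(h',\cdot)$ is constant for any $h,h'$. Therefore $g^{(t)}-g^{(t-1)}$ depends only on $\xi_t$. Summing over $t$ shows that $g=g^{(T)}$ is additive. □

*Proof of Corollary 3.* Sufficiency again holds because garbling preserves marginals.

For necessity, call a law *predictable* if it is diffuse and each $\xi_t$ is almost surely a function of $\xi_1$. Such laws are weakly dense among all laws. To see this, approximate by a finitely supported law with distinct first coordinates, and spread these coordinates over small disjoint intervals.

Every law $P''$ with the same marginals as a predictable law is a garbling of it. The kernel $G_t$ computes $\xi_t$ from $\xi_1$, and then draws a history from its conditional law under $P''$ given that value.

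Let $P\in\mathfrak M$, and let $P'$ have the same marginals. Since $\mathfrak M$ is the closure of its interior, there are predictable $P^n\in\mathfrak M$ converging to $P$. By Lemma 7, the law with the marginals of $P^n$ and a fixed copula of $P'$ belongs to $\mathfrak M$. These laws converge weakly to $P'$, because the marginal quantile functions converge almost everywhere. Hence $P'\in\mathfrak M$. □

### 5.5. Classical results used

**(F1)** (Sion 1958). Let $X$ and $K$ be nonempty convex subsets of Euclidean spaces, with $K$ compact. Let $F:X\times K\to\mathbb R$ be continuous, convex in the first argument and concave in the second. Then $\inf_X\max_KF=\max_K\inf_XF$.

**(F2)** (Lyapunov's theorem; Dvoretzky, Wald and Wolfowitz 1951). Let $\mu_1,\dots,\mu_n$ be atomless finite signed measures on a measurable space $E$, and let $(\lambda_1,\dots,\lambda_m)$ be a probability vector. There is a measurable partition $E_1,\dots,E_m$ of $E$ with $\mu_i(E_k)=\lambda_k\mu_i(E)$ for all $i,k$.

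**(F3)** (McShane 1934). A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

## References

S. Ahmed, U. Çakmak, A. Shapiro. 2007. Coherent risk measures in inventory problems. *European Journal of Operational Research.* **182** 226–238.

M. Akcoglu, J. King. 1996. An example of pointwise non-convergence of iterated conditional expectation operators. *Israel Journal of Mathematics.* **94** 179–188.

A. Benyamine, J. Grand-Clément, M. Petrik, M.I. Jordan, A. Durmus. 2026. Dynamic programming for epistemic uncertainty in Markov decision processes. arXiv:2602.03381.

D. Blackwell. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics.* **24** 265–272.

M. Bouakiz, M.J. Sobel. 1992. Inventory control with an exponential utility criterion. *Operations Research.* **40** 603–608.

E. Delage, D. Kuhn, W. Wiesemann. 2019. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science.* **65** 3282–3301.

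A. Dvoretzky, A. Wald, J. Wolfowitz. 1951. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics.* **1** 59–74.

L.G. Epstein, M. Schneider. 2003. Recursive multiple-priors. *Journal of Economic Theory.* **113** 1–31.

P.M. Esfahani, D. Kuhn. 2018. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming.* **171** 115–166.

J. Grand-Clément, N. Si, S. Wang. 2024. Tractable robust Markov decision processes. arXiv:2411.08435.

J.L. Hau, M. Petrik, M. Ghavamzadeh. 2023. Entropic risk optimization in discounted MDPs. *Proceedings of AISTATS.*

G.N. Iyengar. 2005. Robust dynamic programming. *Mathematics of Operations Research.* **30** 257–280.

A. Komisarski. 2017. Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics. *Journal of Functional Analysis.* **273**.

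M. Kupper, W. Schachermayer. 2009. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics.* **2** 189–210.

E.J. McShane. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society.* **40** 837–842.

*On the existence of uniformly optimal policies for MDPs under epistemic uncertainty.* 2026. arXiv:2612.31397.

A. Shapiro, L. Xin. 2020. Time inconsistency of optimal policies of distributionally robust inventory models. *Operations Research.* **68** 1576–1584.

M. Sion. 1958. On general minimax theorems. *Pacific Journal of Mathematics.* **8** 171–176.

L. Xin, D.A. Goldberg. 2013. Time (in)consistency of multistage distributionally robust inventory models with moment constraints. arXiv:1304.3074.

L. Xin, D.A. Goldberg. 2022. Distributionally robust inventory control when demand is a martingale. *Mathematics of Operations Research.* **47** 2387–2414.

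P.H. Zipkin. 2000. *Foundations of Inventory Management.* McGraw-Hill, Boston.
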